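# A complexity dichotomy for personnel rostering with preferences under recurrent local rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series and succession constraints forbid short patterns of shifts and days-off. Rostering under such constraints is hard in general, but this says little about the rules of any one organisation. This paper determines the complexity of rostering with individual assignment costs and ranged demand for every fixed finite set of forbidden patterns. The patterns must apply to all employees on all days, and must be recurrent: any legal stretch can eventually be followed by any other. Apart from unconstrained rosters and fixed cycles, the problem is polynomially solvable for one family of rules, called links, which admit a minimum cost network flow formulation. For every other rule it is NP-hard with costs encoded in binary, and strongly NP-hard if the rule is determined by pairs of assignments. Links also become hard when the number of days worked is restricted, unless they are fixed cycles.

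**Keywords:** Personnel rostering; Complexity dichotomy; Forbidden patterns; Networks

## 1. Introduction

Almost every employment contract restricts consecutive assignments. Smet, Brucker, De Causmaecker, and Vanden Berghe (2016) asked which constraints make personnel rostering hard. They gave network flow formulations for problems with preferences, ranged demand and counters on disjoint sets of days. They identified overlapping sets of days as the obstacle to going further, and proposed constraints on consecutive assignments as a subject for future research.

Several results on such constraints are available. Lau (1996) proves that shift assignment with succession constraints is NP-complete, and solves a monotonic special case. De Haan, Narodytska, and Walsh (2012) prove hardness when the rows of a roster must be accepted by a particular small automaton. Den Hartog, Hoogeveen, and van der Zanden (2023) prove hardness for coverage constraints, day-off requests and forbidden sequences. Bendotti, Fouilhoux, and Rottner (2019) do so for the related unit commitment problem with minimum up and down times. Nießen and Paschmanns (2024) classify single shift problems by the types of bounds present. Their employees are identical, and series constraints alone are then easy.

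These results concern types of constraints or selected examples. They do not decide whether a given set of rules is hard. This paper answers that question for every recurrent set of forbidden patterns that applies uniformly to all employees and days, in the model with individual costs and ranged demand. The number of shifts and the lengths of the patterns are arbitrary but fixed. Table 1 compares the scope of the results.

**Table 1.** Scope of complexity results for time-related constraints.

| | Constraints | Employees | Result |
|---|---|---|---|
| Smet et al. (2016) | Counters on disjoint day sets | Individual domains and costs | Polynomial |
| Den Hartog et al. (2023) | Forbidden sequences | Day-off requests | NP-hard in general |
| Nießen and Paschmanns (2024) | Single shift series and counters | Identical | Classified by type of bound |
| This paper | Any fixed recurrent set of forbidden patterns | Individual domains and costs | Classified rule by rule |

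Unless P = NP, the only non-trivial tractable rules in this class tie one activity to one different activity a fixed number of days later. This boundary does not follow the distinction between day-level and shift-level constraints. Forbidding an early shift after a night shift is easy, but also forbidding it after a late shift is hard. With a single shift, a maximum of two consecutive working days is hard, yet it becomes easy when at least two consecutive days-off are required as well.

Three earlier ideas are related to the proofs. The network extends to costs and ranged demand a type of tractability known for list edge colouring of trees (Marcotte & Seymour, 1990; Cropper, Gyárfás, & Lehel, 2003). The importance of the edge directions of an agent's polytope is familiar from markets with indivisible goods (Baldwin & Klemperer, 2019). Deriving hardness from three synchronised binary choices follows the idea of fanout in Feder (2001).

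Section 2 defines the problem. Section 3 presents the polynomial cases, and Section 4 proves that all other cases are hard. Section 5 treats successions, series and counters, and Section 6 lists open questions.

## 2. Personnel rostering problems with local rules

Let $E=\{1,\dots,e\}$ be the employees and $T=\{1,\dots,t\}$ the days. The set $A$ of *activities* consists of the shifts and the day-off. An employee's *line* is a word of length $t$ over $A$.

A *local rule* is a finite set $F$ of forbidden words, each of length at most $m+1$, where $m\ge1$. A *schedule* is a two-sided infinite sequence of activities that contains no forbidden word. A word is *legal* if it occurs in a schedule. A legal line is thus compatible with some past and some future. It is assumed that a schedule exists. Rules with the same legal words are identified, and activities that occur in no schedule are deleted from $A$.

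A rule is *recurrent* if, for all legal words $u$ and $v$, some word $uwv$ is legal. In other words, no assignment excludes a legal pattern forever. Recurrent local rules are the irreducible shifts of finite type, for which the following facts are standard (Lind & Marcus, 1995).

- Call the legal words of length $m$ *states*. What may follow a legal word of length at least $m$ depends only on its final state. Appending one activity defines a strongly connected digraph on the states.
- The greatest common divisor $p$ of its cycle lengths is the *period*. Each state $q$ has a *phase* $\varphi(q)\in\mathbb Z_p$, which increases by one along each arc. For all large $n$, every state of phase $\varphi(q)+n$ can be reached from $q$ in exactly $n$ steps.
- The period is one if and only if any two legal words can be joined by a word of every sufficiently large length. The threshold can be chosen independently of the two words.

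A rule is *pairwise* if every illegal word has two entries, at most $m$ days apart, that occur at this distance in no legal word. Succession constraints are pairwise.

Let $x_{ijk}=1$ if employee $i$ has activity $k$ on day $j$, and $x_{ijk}=0$ otherwise. The input consists of integer costs $c_{ijk}$, demand bounds $d^l_{jk},d^u_{jk}$ and domains $A_{ij}\subseteq A$. The rule is fixed.

$$\mathcal P(F):\quad \min\sum_{i\in E}\sum_{j\in T}\sum_{k\in A}c_{ijk}x_{ijk}\tag{1}$$

$$\sum_{k\in A}x_{ijk}=1\qquad\forall\, i\in E,\ j\in T\tag{2}$$

$$d^l_{jk}\le\sum_{i\in E}x_{ijk}\le d^u_{jk}\qquad\forall\, j\in T,\ k\in A\tag{3}$$

$$x_{ijk}=0\qquad\forall\, i\in E,\ j\in T,\ k\notin A_{ij}\tag{4}$$

$$\text{the line of employee } i \text{ is legal}\qquad\forall\, i\in E\tag{5}$$

Three kinds of rule play a special role. A rule is *free* if all words are legal. It is a *fixed cycle* if its schedules are the translates of one periodic sequence. It is a *link* if, for two distinct activities $a,b$ and a *lag* $h\ge1$, it consists of one of the following conditions, imposed for all days $j$.

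- **(L1)** Activity $a$ on day $j$ excludes $b$ on day $j+h$.
- **(L2)** Activity $a$ on day $j$ requires $b$ on day $j+h$.
- **(L3)** Activity $b$ on day $j+h$ requires $a$ on day $j$.
- **(L4)** Both (L2) and (L3) hold.

## 3. Polynomially solvable rules

### 3.1. Multiple shifts, varying demand (range), domain constraints, one link, optimise preferences

Days in different residue classes modulo $h$ do not interact, so assume $h=1$. Every activity has a permitted predecessor and successor. A line is therefore legal precisely when it satisfies the link within the scheduling period.

Let $\theta=1$ for (L1), and $\theta=-1$ otherwise. Introduce variables $y_{jk}$ for the coverage and $s_{ij}$ for the link. Read $x$ and $y$ as zero on days $0$ and $t+1$, and add the following equations to (2).

$$x_{ija}+\theta x_{i(j+1)b}-s_{ij}=0\qquad\forall\, i\in E,\ 0\le j\le t\tag{6}$$

$$\sum_{i\in E}x_{ijk}-y_{jk}=0\qquad\forall\, j\in T,\ k\notin\{a,b\}\tag{7}$$

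$$\sum_{k\in A}y_{jk}=e\qquad\forall\, j\in T\tag{8}$$

$$y_{ja}+\theta y_{(j+1)b}-\sum_{i\in E}s_{ij}=0\qquad\forall\, 0\le j\le t\tag{9}$$

Impose (4), $0\le x_{ijk}\le1$ and $d^l_{jk}\le y_{jk}\le d^u_{jk}$. For $1\le j<t$, impose $s_{ij}\le1$, $s_{ij}\le0$, $s_{ij}\ge0$ or $s_{ij}=0$ for (L1)–(L4), respectively.

**Lemma 1.** *The integer solutions of this system correspond to the feasible rosters. After a change of signs, its equations are the flow conservation equations of a network with $O(et|A|)$ arcs.*

**Proof.** Every feasible roster gives a solution. Conversely, the bounds on $s$ enforce the link, so it remains to show that $\delta_{jk}=y_{jk}-\sum_i x_{ijk}$ vanishes. For $k\notin\{a,b\}$ this is (7). Equations (2) and (8) then give $\delta_{ja}+\delta_{jb}=0$, while (6) and (9) give $\delta_{ja}+\theta\delta_{(j+1)b}=0$. Since $\delta_{0a}=0$, induction on $j$ gives $\delta=0$.

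Multiply the equations (2) and (9) of day $j$ by $\theta^j$, and the equations (6)–(8) of day $j$ by $-\theta^j$. Every variable now occurs exactly twice, with coefficients $+1$ and $-1$. The equations are thus the nodes of a network whose arcs are the variables. □

Integer minimum cost flows can be computed in polynomial time (Ahuja, Magnanti, & Orlin, 1993), which gives the following theorem.

**Theorem 1.** *If $F$ is a link, $\mathcal P(F)$ can be solved in polynomial time.*

The bounds on $s_{ij}$ may vary with $i$ and $j$, so the link can be waived for selected employees or days. Waiving it everywhere covers free rules.

### 3.2. Multiple shifts, varying demand (range), domain constraints, fixed cycle, optimise preferences

**Theorem 2.** *If $F$ is a fixed cycle, $\mathcal P(F)$ can be solved in polynomial time.*

**Proof.** There are at most $p$ legal lines. Enumerate the at most $(e+1)^p$ choices for the number of employees on each line. For each choice that meets the demand, assign employees to lines by solving a transportation problem. □

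## 4. Hard rules

The reductions use costs to confine each employee to two lines. For rules of period one, hardness follows as soon as demand can force three long-range choices of this kind to agree. The main step is to show that a rule for which this is impossible must be a link.

Throughout this section $F$ is recurrent, and constants may depend on $F$. The expression $[P]$ equals one if $P$ holds and zero otherwise.

### 4.1. Switches

A *cell* is a pair $(j,k)$ of a day and an activity. Words are identified with their 0/1 vectors on the cells. A *cost function* assigns an integer to each cell. Additive constants can be absorbed in the costs of one day.

A *switch* is a pair $(u,v)$ of distinct legal words of equal length that has a *certificate*: a cost function that is zero on $u$ and $v$, and positive on all other legal words of that length. Its *difference* is the vector $v-u$.

Switches are exactly the edges of the convex hull of the legal words of a given length. Hence they connect all these words. Moreover, a word that does not minimise a linear function can be improved along a switch.

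Suppose that each employee $i$ receives the certificate of a switch of length $t$ with difference $g_i$. Lines of total cost zero then correspond to vectors $z\in\{0,1\}^e$. An exact demand on a cell $r$ *prescribes* the value of $\sum_i z_ig_i(r)$, whereas the range $[0,e]$ leaves it unrestricted.

All reductions start from three-dimensional matching (3DM), which is NP-complete (Garey & Johnson, 1979). Given disjoint sets $W_1,W_2,W_3$ of size $\nu$ and a set of triples in $W_1\times W_2\times W_3$, it asks whether some of the triples cover each element exactly once.

**Lemma 2.** *Let $(u,v)$ be a switch with certificate $c$, and let $\rho$ be a cost function that is injective on the words of some length. Let $u'$ and $v'$ be the $\rho$-cheapest words such that $uu'$ and $vv'$ are legal. Then $(uu',vv')$ is a switch. It has a certificate $Kc+f$, where $K$ and the coefficients of $f$ are bounded in terms of $\rho$ alone. The same holds for extensions to the left.*

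**Proof.** Choose $j$ with $u_j\ne v_j$, and give the word $ww'$ the cost

$$Kc(w)+\rho(w')-\rho(u')-\bigl(\rho(v')-\rho(u')\bigr)[w_j\ne u_j].$$

For $w=u$ this equals $\rho(w')-\rho(u')$, and for $w=v$ it equals $\rho(w')-\rho(v')$. For other legal $w$ it is positive once $K>2(\max\rho-\min\rho)$. □

An extension by one day is specified by a *ranking* $\pi$ of $A$: each word receives the best activity that may follow it. After $O(t)$ such extensions, the certificate has $O(t)$-bit coefficients and is computable in polynomial time. If both words receive the same activity $k$, it suffices to charge one unit for not taking $k$.

**Lemma 3.** *If $F$ is pairwise, the certificates obtained from a fixed switch by any number of rankings can be chosen with bounded coefficients.*

**Proof.** Suppose that a ranking appends $k$ to $u$ and $l\ne k$ to $v$ on day $n$. One of $ul$ and $vk$ is illegal, say $ul$. There is then a day $j\ge n-m$ such that no legal word has $u_j$ on day $j$ and $l$ on day $n$. In particular, $u_j\ne v_j$. The function

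$$[w_j\ne u_j]-[w_n=l]+[w_n\notin\{k,l\}]$$

is non-negative on legal words. Among the legal extensions of $u$ and $v$, it vanishes only on $uk$ and $vl$. It can therefore be added to the certificate without rescaling. The costs of each day change at most $m+1$ times. □

### 4.2. Rules of period at least two

**Lemma 4.** *If $F$ has period $p\ge2$ and is not a fixed cycle, $\mathcal P(F)$ is NP-hard.*

**Proof.** Call a phase *frozen* if all its states end in the same activity, and let $\Phi$ be the set of frozen phases. Since $F$ is not a fixed cycle, $\Phi\ne\mathbb Z_p$. Let $G=\{d:\Phi+d=\Phi\}$ if $\Phi\ne\emptyset$, and $G=\{0\}$ otherwise. This is a proper subgroup of $\mathbb Z_p$. As switches connect the states, some switch $(q,q')$ has $d=\varphi(q')-\varphi(q)\notin G$.

Rankings define a digraph on ordered pairs of states. Extend the switch until its pair of final states lies in a strongly connected component with no outgoing arc. The phase difference is still $d$. The claim is that two closed walks from this pair have equal length but append different differences.

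Suppose not. Any two walks of equal length from the pair can be completed to closed walks, and these can be repeated until their lengths agree. The difference on the $j$th appended day is therefore independent of the walk. For large $j$, suitable rankings lead either word to any state of its phase on that day.

If the difference on that day is non-zero, it determines both activities, so both phases are frozen. If it is zero, the two words always agree on that day, so either both phases are frozen or neither is. Thus $\Phi+d=\Phi$. The two states always differ, so the first case occurs and $\Phi\neq\emptyset$. This contradicts $d\notin G$ and proves the claim.

Call the two closed walks blocks 0 and 1. Let $r$ be a cell of the block on which their differences take values $\gamma_0\ne\gamma_1$. Given a 3DM instance, create one employee per triple. Extend the common switch by one block per element, using block 1 if the element belongs to the triple and block 0 otherwise.

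A cell on which the initial words differ prescribes $\sum_i z_i=\nu$. On cell $r$ of the block of element $\omega$, the total difference is then $\nu\gamma_0+(\gamma_1-\gamma_0)n_\omega$, where $n_\omega$ counts the selected triples containing $\omega$. Hence $n_\omega=1$ can be prescribed for all $\omega$. □

### 4.3. Rays and forks

In this subsection and in Lemmas 7–10, $F$ has period one and is not free.

A switch is *closed* if its words share their first $m$ and their last $m$ activities. Every switch can be closed. To do so on the right, apply Lemma 2 with a sufficiently large constant length, and with a function $\rho$ that prefers words ending in a fixed state to all others. The left side is symmetric. A closed switch can be padded with common activities to fill any longer period.

A *short move* is the difference of a closed switch, placed on any interval of days and extended by zeros.

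To define long-range moves, take a switch $(u_0,v_0)$ that is closed on the left. Suppose that a sequence of rankings appends words $u_1\ne v_1$ and restores both final states. Repeat this sequence $n$ times. Then apply a fixed sequence of extensions, the last of which closes the switch. This gives closed switches

$$(u_0u_1^{\,n}u_2,\ v_0v_1^{\,n}v_2),\qquad n\ge0.\tag{10}$$

The difference $U$ of the left-infinite sequences $\cdots u_1u_1u_2$ and $\cdots v_1v_1v_2$, ending on any day and extended by zeros, is a *ray*. The switches (10), aligned with it on the right, are its *truncations*. Its *tail* $\bar U$ is the non-zero periodic vector that agrees with $U$ on all sufficiently early days.

A *move* is a short move or a ray. Moves have entries in $\{0,\pm1\}$, and can be negated and translated. A move *touches* the cells on which it is non-zero.

**Lemma 5.** *Let $\Delta$ be a non-constant function on the legal words of length $n\ge m$. There is a ray whose two sequences, restricted to days $1,\dots,n$, have different values of $\Delta$.*

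**Proof.** Let $Q$ be the set of legal words of length $n$. For $q\in Q$ and a ranking $\pi$, obtain $q^\pi\in Q$ by appending the best permitted activity and deleting the first activity. The first step is to show that $q\mapsto\Delta(q^\pi)$ is non-constant for some $\pi$.

Suppose instead that $\Delta(q^\pi)=\psi(\pi)$ for all $q$ and $\pi$. Since $F$ is not free, some activity $k$ may follow a word $q_1\in Q$ but not a word $q_2\in Q$. Let $\pi'$ be $\pi$ with $k$ moved to the top. Then $q_2^\pi=q_2^{\pi'}$, so

$$\psi(\pi)=\psi(\pi')=\Delta(q_1^{\pi'}).$$

The last term does not depend on $\pi$. Every word in $Q$ has the form $q^\pi$, so $\Delta$ is constant, a contradiction.

Applying this step $N=|Q|^2$ times gives rankings for which $q\mapsto\Delta(q^{\pi_1\cdots\pi_N})$ is non-constant. This function differs on the two words of some switch of length $n$. Close that switch on the left and extend it by $\pi_1,\dots,\pi_N$.

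At every stage the last $n$ activities form a pair of distinct words, and some pair occurs twice. The rankings between the two occurrences restore that pair. They append different words, since otherwise repeating them would make the two members of the pair equal. They can thus serve as the repeated sequence in (10). The remaining rankings, followed by closing on the right, complete the ray. □

A list of moves is a *circuit* on a finite set $C$ of cells if their restrictions to $C$ satisfy exactly one linear relation up to scaling, and this relation involves every move. Scale its coefficients $\lambda_i$ to coprime integers. The circuit is a *fork* if the sum of $|\lambda_i|$ over its rays is at least three.

**Lemma 6.** *If $F$ has a fork, $\mathcal P(F)$ is NP-hard.*

**Proof.** Replace each move by $|\lambda_i|$ copies with the sign of $\lambda_i$. A subset of the resulting list sums to zero on $C$ if and only if it is empty or the whole list. Distinguish three of its rays, $U_1,U_2,U_3$. Let $M$ be a common multiple of the lengths $|u_1|$ of all its rays.

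*The gadget.* For each ray $U$ in the list, add a *companion*: the ray $-U$, translated to the left by a multiple of $M$ so that it vanishes on $C$. Choose an interval $B$ of $M$ days before $C$, so early that on $B$ and all earlier days the short moves vanish and all rays equal their tails. Prescribe total difference zero on $C$ and on all cells of $B$.

Selecting all moves, or none, meets these prescriptions. Conversely, any selection that meets them treats $U_1,U_2,U_3$ alike. By periodicity, its sum also vanishes on all days before $B$.

*The instance.* The scheduling period consists of an element zone, a buffer, and one copy of the gadget per triple. The copies occupy disjoint intervals and are translates by multiples of $M$. Each move of each copy becomes one employee, with rays replaced by truncations as follows.

For $d=1,2,3$, fix a *start cell* that is touched on the first day on which the words $u_0,v_0$ of $U_d$ differ. By varying $n$ in (10), this cell can be placed on any sufficiently early day of a fixed residue class modulo $M$. Give each element $\omega\in W_d$ such a position $r_\omega$ in the element zone, using distinct days for all $3\nu$ elements. In the gadget of $(\omega_1,\omega_2,\omega_3)$, truncate $U_d$ so that its start cell is $r_{\omega_d}$.

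All other rays start in the buffer. The buffer is long enough for every truncation to agree with its ray from the first gadget onward. Pad all switches to the full period, whose length is linear in the size of the 3DM instance.

Truncations with the same start cell $r_\omega$ coincide throughout the element zone. Let $n_\omega$ be the number of them that are selected. The total differences on the cells $r_\omega$, ordered by day, form a triangular linear system in the $n_\omega$ with diagonal entries $\pm1$. Prescribe the values for which its unique solution is $n_\omega=1$ for all $\omega$.

*Correctness.* A matching gives a roster of cost zero by selecting all moves in the gadgets of its triples. Conversely, consider a feasible roster of cost zero. Only the moves of the rightmost gadget touch that gadget's interval. Its three distinguished rays are therefore selected together or not at all, and its selected moves contribute zero to all earlier gadgets. Induction from right to left gives the same conclusion for every gadget. Since each $n_\omega=1$, the triples whose distinguished rays are selected form a matching. □

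### 4.4. Rules without forks

**Lemma 7.** *Suppose that $F$ has no fork.*

*(a) Rays with the same non-zero entry on some cell have the same tail. Hence rays with the same tail never have opposite non-zero entries, and a ray agrees with its tail wherever both are non-zero.*

*(b) There are no two cells $r,r'$ and three rays that touch, respectively, both cells, only $r$, and only $r'$.*

*(c) On any finite interval of days, a short move equals $U-V$ for two rays with the same tail.*

**Proof.** Consider a circuit on $C$ with relation $U-V=\mu g$, where $U,V$ are rays and $g$ is a short move or is absent. It is first shown that $\bar U=\bar V$.

Translate $U,V$ to the left by a multiple of a common period $M$, to obtain rays $U',V'$ that vanish on $C$. Add to $C$ all cells of $M$ consecutive days on which $g$ vanishes and the four rays equal their tails. If $\bar U,\bar V$ are linearly independent, then $U-V-U'+V'=\mu g$ defines a circuit on the enlarged set. If $\bar V=-\bar U$, then $U-V-2U'=\mu g$ does. Both are forks, so $\bar U=\bar V$.

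(a) Apply this observation to a single cell. The second statement follows by negating one ray. The third follows by comparing a ray with its translate to the right by a large multiple of its period.

(b) By (a), the three rays can be signed to have the same tail, and they then agree on common cells. On $\{r,r'\}$, the first is the sum of the other two. This is a fork.

(c) Enlarge the interval so that it contains the closed switch defining the short move $g$, and let $C$ be its set of cells. On $C$, the vector $g$ lies in the span of the rays. Otherwise some linear function would vanish on all rays but not on $g$. It would be non-constant on legal words, contrary to Lemma 5.

There is thus a circuit consisting of $g$ and rays, and it is not a fork. If it has one ray, then $g=U$ on $C$ for a suitable sign of $U$. Take for $V$ a translate of $U$ with the same tail that vanishes on $C$. If it has two rays, their coefficients are $\pm1$, so $\mu g=U-V$ for suitable signs. The tails agree by the observation. By (a), the entries of $U-V$ lie in $\{0,\pm1\}$, so $\mu=\pm1$. □

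A rule is the *$h$-fold interleaving* of a local rule $F'$ if its schedules are exactly the sequences whose $h$ subsequences on the residue classes modulo $h$ are schedules of $F'$. It is *reduced* if it is not an $h$-fold interleaving for any $h\ge2$.

**Lemma 8.** *Suppose that $F$ is reduced and has no fork. Then all rays have the same tail $\tau$ up to sign. There are distinct activities $a,b$ and $\varepsilon\in\{1,-1\}$ such that $\tau$ is non-zero exactly on the cells $(j,a)$ and $(j,b)$, and $\tau(j+1,\cdot)=\varepsilon\tau(j,\cdot)$ for all $j$.*

**Proof.** By Lemma 5, every cell $r$ is touched by a ray. By Lemma 7(a), the tail $\tau_r$ of such a ray is determined up to sign. By Lemma 7(c), all cells touched by any one move have the same $\tau_r$ up to sign.

Any two distinct activities form a switch of length one, which can be closed. All cells of day $j$ therefore have the same tail $\pm\tau_j$, where $\tau_j$ is the translate of $\tau_0$ by $j$. The set $\{j:\tau_j=\pm\tau_0\}$ is a subgroup $h\mathbb Z$ with $h\ge1$. Consequently, the words of any switch differ only within one residue class modulo $h$.

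Let $w$ be a word that agrees on each residue class with some legal word. Let $u$ be a legal word at minimum Hamming distance from $w$. If $u$ and $w$ differ on some class, the distance on that class is a linear function that $u$ does not minimise. Some switch decreases it. This switch changes no other class, contradicting the choice of $u$. Hence $w$ is legal.

Thus $F$ is the $h$-fold interleaving of the rule that forbids the words of length $m+1$ that never occur with spacing $h$ in a schedule. Since $F$ is reduced, $h=1$. So $\tau_1=\varepsilon\tau_0$, and the lemma follows because $\tau_0$ is a non-zero difference of two sequences. □

The *last day* of a ray is the last day on which it is non-zero.

**Lemma 9.** *Under the assumptions of Lemma 8, the names $a,b$ can be chosen so that every ray equals its tail before its last day, and touches activity $b$ on its last day.*

**Proof.** Form a graph on $A$ by joining $k$ and $l$ if some ray touches both on one day. This graph contains the edge $ab$. It is connected, by Lemma 5 applied to the indicator that the last activity belongs to a given component. No edge $kl$ has two ends of degree at least two, by Lemma 7(b) applied to $(0,k)$ and $(0,l)$.

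The graph is therefore a star, whose centre may be named $b$. On each day on which a ray is non-zero, it touches $b$ and one other activity, its *partner*. Lemma 7(b) has two further consequences.

(i) *A ray is non-zero on every day up to its last day.* Some ray touches both $(0,b)$ and $(1,b)$, and a ray with last day 0 touches only the first. No ray can touch only the second.

(ii) *An activity $k\ne a$ is never the partner on two consecutive days.* It is the partner of a given ray only finitely often. Translating its last occurrence to day 0, or its first occurrence to day 1, gives rays that touch only $(0,k)$ or only $(1,k)$. No ray can touch both.

By (i) and Lemma 7(a), it remains to show that a partner other than $a$ occurs only on the last day. Suppose that a ray $U$ has its first such partner $k$ on day 0, and is non-zero on day 1.

Compare $U$ with a ray that equals its tail on days 0 and 1. For each $l\in\{a,k\}$, one of these two rays touches both $(0,l)$ and $(1,b)$, and the other touches only $(1,b)$. By Lemma 7(b),

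$$\text{no ray has partner } a \text{ or } k \text{ on its last day.}\tag{11}$$

Let $q,q'$ be the states of the two sequences of $U$ on day $-1$, where $q$ is followed by $b$ and $q'$ by $k$. If $\varepsilon=1$, then $q=b^m$ and $q'=a^m$. If $\varepsilon=-1$, they are the alternating words ending in $a$ and in $b$, respectively.

In both cases $q,q'$ are, in some order, the final states of the switch $(u_0,v_0)$ defining $U$. Place that switch so that it ends on day $-1$, and call its word ending in $q$ the first word. Any further rankings, followed by closing, produce a ray that equals its tail before day 0. If this ray is non-zero on day 0, Lemma 7(a) shows that the first word has $b$ on that day.

Suppose that some $l\ne b$ may follow $q$, and rank $l$ first. The first word does not receive $b$, so the words agree on day 0. By (i), the new ray has last day $-1$ with partner $a$, contrary to (11).

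Hence only $b$ may follow $q$. Recurrence excludes $q=b^m$, so $\varepsilon=-1$. Now rank $k$ first on days 0 and 1. On day 0 the words receive $b$ and $k$. The first word is then in state $q'$, and receives $k$ on day 1. By (ii), the words agree on day 1. By (i), the new ray has last day 0 with partner $k$, again contrary to (11). □

**Lemma 10.** *If $F$ is reduced and has no fork, it is a link with lag one.*

**Proof.** Let $kwl$ be an illegal word such that $kw$ and $wl$ are legal, placed on days $0,\dots,n$. Every illegal word contains such a word. Choose any $k',l'$ for which $k'wl$ and $kwl'$ are legal.

The pair $(kw,k'w)$ is a switch because its words differ on one day only. Ranking $l$ first and $l'$ second extends it to $(kwl',k'wl)$. Close this switch to obtain a short move $g$. Among days $0,\dots,n$, it is non-zero exactly on days $0$ and $n$.

By Lemma 7(c), $\pm g=U-V$ on these days, where $\bar U=\bar V$ and $V$ ends no later than $U$. By Lemma 9, $V$ ends by day 0 and $U$ ends no earlier than day $n$. So $g$ is non-zero on all days $1,\dots,n$. Hence $n=1$ and $w$ is empty: the rule is determined by its illegal words of length two.

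Moreover, $V(0,a)=0$, since otherwise $U$ and $V$ would agree on day 0. Thus $U-V$ agrees with $\bar U$ on $(0,a)$ and $(1,b)$. This gives $g(1,b)=-\varepsilon g(0,a)\ne0$, that is,

$$[l=b]-[l'=b]=-\varepsilon\bigl([k'=a]-[k=a]\bigr)\ne0\tag{12}$$

whenever $kl$ is illegal and $k'l$ and $kl'$ are legal.

Let $\varepsilon=1$. By (12), either $kl=ab$, or $k'=a$ and $l'=b$. If some $kl\ne ab$ is illegal, then $a$ is the only predecessor of $l$, so $bl$ is illegal. Applying (12) to $bl$ shows that $b$ is the only successor of $b$, which contradicts recurrence. Hence $F$ is (L1).

Let $\varepsilon=-1$. By (12), either $k=a$ and $l'=b$, or $k'=a$ and $l=b$. An illegal word $kl$ with $k=a$ thus implies that $b$ is the only successor of $a$. One with $k\ne a$ implies that $l=b$ and that $a$ is the only predecessor of $b$. Hence $F$ is (L2), (L3) or (L4). □

The main result can now be stated.

**Theorem 3.** *Let $F$ be a recurrent local rule. If $F$ is free, a fixed cycle or a link, $\mathcal P(F)$ can be solved in polynomial time. Otherwise $\mathcal P(F)$ is NP-hard with costs encoded in binary, even without domain constraints, and it is strongly NP-hard if $F$ is pairwise.*

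**Proof.** By Section 3 and Lemma 4, it remains to consider a rule of period one that is not free. Choose the largest $h$ for which $F$ is an $h$-fold interleaving of a rule $F'$. This maximum exists, because $h\ge m+1$ would make all words of length $m+1$ legal.

The rule $F'$ is reduced and not free. It inherits from $F$ the property that legal words can be joined across every sufficiently long gap. It is therefore recurrent and has period one.

If $F'$ has no fork, Lemma 10 shows that $F$ is a link with lag $h$. Otherwise $\mathcal P(F')$ is NP-hard by Lemma 6. It reduces to $\mathcal P(F)$ by using every $h$th day, with zero costs and unrestricted demand on the other days.

If $F$ is pairwise, so is $F'$: interleave an illegal word of $F'$ with legal words, and note that an offending pair of entries must lie in the illegal one. Each switch in the reductions arises from a fixed switch by rankings, followed by a bounded number of other extensions and by padding. By Lemmas 2 and 3, all costs are then bounded by a constant. □

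The criterion is a finite check. A link defined by $F$ has lag at most $m$, and candidates can be compared with $F$ on words of length $m+1$.

## 5. Succession, series and counter constraints

### 5.1. Multiple shifts, varying demand (range), domain constraints, shift successions, optimise preferences

Let $S$ be the set of shifts and $R\subseteq S\times S$ a fixed set of forbidden successions. A day-off may precede and follow any activity, so the rule is recurrent. Comparing it with (L1)–(L4) gives the following result.

**Corollary 1.** *The problem is polynomially solvable if $R$ is empty, consists of one pair of distinct shifts, or equals $\{a\}\times S$ or $S\times\{a\}$ for a shift $a$. For every other $R$ it is strongly NP-hard.*

With early, late and night shifts, a compulsory day-off after every night shift is therefore easy, whereas forward rotation is hard. Next-day overlap, which the networks of Smet et al. (2016) cannot express, is tractable when it concerns one ordered pair of distinct shifts and no counter is imposed.

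### 5.2. Single shift, varying demand (range), domain constraints, consecutive days worked and days-off (range), optimise preferences

Fix a minimum and a possibly infinite maximum length for stretches of working days, and likewise for stretches of days-off. Every such rule is recurrent.

**Corollary 2.** *The problem is polynomially solvable in the following cases, and NP-hard in all others:*

1. *no stretch length is restricted;*
2. *both stretch lengths are fixed;*
3. *for $h=1$ or $h=2$, stretches of one kind last at most $h$ days, stretches of the other kind last at least $h$ days, and there are no further restrictions.*

**Proof.** Cases 1 and 2 are the free rule and the fixed cycles. With two activities, (L1) is not recurrent, and (L4) is a fixed cycle whenever it is recurrent. Links (L2) and (L3) forbid two occurrences of one activity at distance $h$. For $h\le2$ this is case 3. For $h\ge3$, the other activity may have stretches of lengths $1$ and $h$ but not $h-1$, so the rule is not given by ranges. □

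Smet et al. (2016) single out the maximum number of consecutive working days. A maximum of one is a link. For larger values, hardness does not depend on large costs.

**Theorem 4.** *For every fixed $m\ge2$, the single shift problem with domain constraints and at most $m$ consecutive working days is strongly NP-hard.*

**Proof.** Follow the reduction in Lemma 4, with blocks 0 and 1 given by the gap sequences

$$(m,1,m,1,1,m,1,1)\quad\text{and}\quad(m,1,1,m,1,1,m,1).$$

For each employee, concatenate the blocks and a final gap $m$. Starting from day 1, these gaps define days $p_1<p_2<\cdots$. Domain constraints require work on all other days.

Two consecutive gaps sum to at most $m+1$. The two lines that take alternate days $p_n$ off are therefore legal. Three consecutive gaps sum to at least $m+2$, and the first and last gaps are $m$. Hence no legal line works on both $p_n$ and $p_{n+1}$. The cost

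$$\sum_n\bigl([p_n\text{ is off}]+[p_{n+1}\text{ is off}]-1\bigr)$$

is thus non-negative, and vanishes exactly on the two alternating lines.

Both blocks have eight gaps and span $3m+5$ days. Their differences disagree on the day $m+2$ days after the start of the block. All employees have the same non-zero difference on day 1. The prescriptions in Lemma 4 therefore apply. □

### 5.3. Multiple shifts, varying demand (range), domain constraints, local rule, number of days worked (range), optimise preferences

Let $\mathcal P^+(F)$ be $\mathcal P(F)$ with individual lower and upper bounds on the number of days worked.

**Theorem 5.** *Let $F$ be a recurrent local rule that permits days-off. If $F$ is free or a fixed cycle, $\mathcal P^+(F)$ can be solved in polynomial time. Otherwise it is NP-hard.*

**Proof.** The network of Smet et al. (2016) solves the free case. For a fixed cycle, the counter only excludes some lines for some employees in Theorem 2. By Theorem 3, it remains to treat recurrent links that are not fixed cycles. Fixing all residue classes but one through domain constraints allows the assumption that $h=1$.

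Choose an activity $k$ as follows. If the day-off is neither $a$ nor $b$, let $k$ be the day-off. Otherwise take $k=b$ for (L2), $k=a$ for (L3), and a third activity for (L1) and (L4). A third activity exists by the proof of Corollary 2. For $n\ge2$, put

$$(u,v)=\begin{cases}\bigl(a^{2n},\ kb^{2n-1}\bigr)&\text{for (L1)},\\ \bigl((ab)^n,\ k(ab)^{n-1}k\bigr)&\text{otherwise}.\end{cases}$$

Both words remain legal when surrounded by $k$, and they contain different numbers of days-off. They differ on an interval of days. Between any two consecutive days of this interval, at least one of the two crossovers from one word to the other is illegal. The pair can therefore be built by rankings, and is a switch.

Give each 3DM element its own day. Place the days of $W_1$, $W_2$ and $W_3$ in three successive zones, at least ten days apart. Use odd days for $W_1$ and $W_3$, and even days for $W_2$. Let the gap between the first two zones exceed the length of the third by at least ten days.

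The employee of a triple $(\omega_1,\omega_2,\omega_3)$ has two windows of equal length. The first runs from the day of $\omega_1$ to that of $\omega_2$. The second starts on the day of $\omega_3$, and thus ends beyond the third zone. Require $k$ outside the windows, and use the certificate of $(u,v)$ within each. An exact counter leaves two lines of cost zero: $u$ in the first window and $v$ in the second, or the reverse.

For each element, take the cell of activity $a$ that lies three days inside the corresponding end of the window. Within each zone, the total differences on these cells form a triangular system in the numbers $n_\omega$ of selected triples containing $\omega$, with diagonal entries $\pm1$. Prescribing $n_\omega=1$ completes the reduction. □

The tractable problem of Smet et al. (2016), with a ranged counter, is thus maximal within this class. Unless P = NP, it cannot accommodate any recurrent local rule that permits days-off, other than the removal of shifts or a fixed cycle.

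## 6. Conclusions and future research

For rostering with individual costs and ranged demand, the complexity of every fixed recurrent local rule has been determined. Apart from fixed cycles, every tractable case is a network flow problem, unless P = NP. The results also show which subproblems a decomposition method can solve exactly in polynomial time: it may retain a counter on days worked or one link, but in general not both.

Several questions remain open. The general reduction uses costs with polynomially many bits, and strong NP-hardness has not been shown for all rules. Pure feasibility problems and problems with exact demand only may have further tractable cases. Finally, the proof relies on recurrence and on the same rule applying every day. Irreversible rules and calendar-dependent rules, such as weekend constraints, require a separate classification.

## References

Ahuja, R. K., Magnanti, T. L., & Orlin, J. B. (1993). *Network flows: Theory, algorithms, and applications*. Prentice Hall.

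Baldwin, E., & Klemperer, P. (2019). Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica, 87*(3), 867–932.

Bendotti, P., Fouilhoux, P., & Rottner, C. (2019). On the complexity of the unit commitment problem. *Annals of Operations Research, 274*, 119–130.

Cropper, M. M., Gyárfás, A., & Lehel, J. (2003). Edge list multicoloring trees: An extension of Hall's theorem. *Journal of Graph Theory, 42*(3), 246–255.

de Haan, R., Narodytska, N., & Walsh, T. (2012). The RegularGcc matrix constraint. arXiv:1201.0564.

den Hartog, S. J. M., Hoogeveen, H., & van der Zanden, T. C. (2023). On the complexity of nurse rostering problems. *Operations Research Letters, 51*(5), 483–487.

Feder, T. (2001). Fanout limitations on constraint systems. *Theoretical Computer Science, 255*, 281–293.

Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability: A guide to the theory of NP-completeness*. Freeman.

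Lau, H. C. (1996). On the complexity of manpower shift scheduling. *Computers & Operations Research, 23*(1), 93–102.

Lind, D., & Marcus, B. (1995). *An introduction to symbolic dynamics and coding*. Cambridge University Press.

Marcotte, O., & Seymour, P. D. (1990). Extending an edge-coloring. *Journal of Graph Theory, 14*(5), 565–573.

Nießen, F., & Paschmanns, P. (2024). The days on days off scheduling problem. arXiv:2410.23056.

Smet, P., Brucker, P., De Causmaecker, P., & Vanden Berghe, G. (2016). Polynomially solvable personnel rostering problems. *European Journal of Operational Research, 249*(1), 67–75.
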